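# How many scenarios must a subproblem contain? Decomposition of optimal width for global optimization of multiscenario nonconvex MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for multiscenario nonconvex mixed-integer nonlinear programs (MINLPs) pay one of two prices for global optimality. Either they search the space of the $d$ linking variables, which can take exponentially many subproblems, or they solve a nonconvex master problem containing all $s$ scenarios. This paper determines when that choice is forced. For problems with Lipschitz scenario costs and condition number $\kappa$, we give a randomized method whose subproblems contain $O(d\kappa^2)$ scenarios. It uses no master problem and no explicit branching. It stops after $O(\log(1/\epsilon))$ expected iterations of $O(\kappa s)$ subproblems each, and its certificate of $\epsilon$-optimality is always valid. For smooth problems with quadratic growth, $\kappa$ is independent of both $s$ and $\epsilon$. It also stays bounded for sampled problems with piecewise smooth recourse, down to the sampling error. Two black-box lower bounds show that the result is sharp. To avoid exponentially many subproblems, a randomized method needs subproblems with $\Omega(d\kappa^2)$ scenarios, and a deterministic method needs one with nearly all $s$.

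## 1 Introduction

Design problems in process and energy systems combine discrete choices with nonconvex physical models. When one design must serve many operating conditions, they take the form

$$
\min_{x,\,y_1,\dots,y_s}\ \sum_{\omega=1}^s p_\omega c_\omega(x,y_\omega)\quad\text{s.t.}\quad x\in X_0,\quad (x,y_\omega)\in Z_\omega\ \ \forall\omega. \tag{P0}
$$

Here $x\in\mathbb R^d$ is the linking variable, $y_\omega$ is the decision in scenario $\omega$, and the weights $p_\omega>0$ sum to one. The sets and functions may be nonconvex, and the sets may impose integrality.

One family of global methods for (P0) solves one scenario at a time. These methods close the duality gap by branching on $x$ [1, 2, 3], or by accumulating cuts or nonlinear prices [4, 5, 6, 7]. The available worst-case bounds on the number of subproblems are exponential in $d$ [4].

Ogbe and Li [8] took another route. Their *joint decomposition*, which descends from cross decomposition [9], combines Benders subproblems, Lagrangian subproblems and domain reduction, and needs no explicit branching. In exchange, it solves a master problem containing the nonconvex variables of every scenario. They identify this problem as the bottleneck of the method.

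The goal of this paper is to decide whether one of these two prices must be paid. Call the largest number of scenarios in a subproblem the *width* of a method. In terms of a condition number $\kappa$ defined in Section 2, the answer has three parts, in which $c$ and $C$ are absolute constants.

| Method | Width | Number of subproblems | Result |
|---|---|---|---|
| Proposed (randomized, always correct) | $Cd\kappa^2$ | $O(\kappa s\log(1/\epsilon))$ expected | Theorem 1 |
| Any deterministic method | $\le(1-C/\kappa)s$ | $\ge 2^d-1$ | Theorem 4 |
| Any randomized method (large $\kappa$ and $s$) | $\le cd\kappa^2$ | $\ge 2^d-1$ | Theorem 5 |

So a deterministic method that avoids exponential search needs a subproblem about as wide as the master problem of [8]. Randomization removes this need, and the width required is then $\Theta(d\kappa^2)$. We also prove that sufficiently smooth problems with quadratic growth have *zero* Lagrangian duality gap for some grouping of this width (Theorem 3).

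The closest earlier work is on scenario grouping. Group subproblems give valid bounds [10, 11]. They have been combined with multipliers [12], optimized [13], and allowed to overlap [14]; see [15] for a survey. The general guarantee from sampling theory requires groups that grow as $\epsilon\to0$ [16]. Sample sizes independent of $\epsilon$ are known in special cases, such as convex piecewise linear problems with a sharp minimum [17]. To our knowledge, neither a certifying method of bounded width for the present class nor a lower bound on width was known.

Several of our tools are borrowed. Correcting a subsample by gradients is the device of SVRG [18] and DANE [19]. Weighting terms by their influence follows sensitivity sampling [20], and learning the weights from failed trials is in the spirit of Clarkson [21]. The lower bounds use bump functions and resisting oracles [22]. A polynomial advantage of randomization for convex finite sums was shown in [23].

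Section 2 sets up the problem and the model of computation. Section 3 presents the method and its convergence proof, and Section 4 gives three extensions. Section 5 studies the worst-case instances, and Section 6 concludes.

## 2 Problem reformulation and classical decomposition methods

Let $f_\omega(x)=\min\{c_\omega(x,y):(x,y)\in Z_\omega\}$. Problem (P0) becomes

$$
F^*=\min_{x\in X_0}F(x),\qquad F=\sum_\omega p_\omega f_\omega . \tag{P}
$$

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,t)$ for a closed ball, and $\partial f$ for the Clarke generalized gradient.

**Assumption 1.** $X_0$ is nonempty and compact, with diameter at most $R>0$. Each $f_\omega$ is well defined and $L$-Lipschitz on an open convex set $\hat X_0\supset X_0$.

Lipschitz recourse is the usual setting for quantitative results [4, 7]. It can be enforced by giving each scenario a copy of $x$ and penalizing the distance between the copy and $x$. The $f_\omega$ may have both convex and concave kinks, and $X_0$ may be a mixed-integer set.

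### 2.1 Subproblems and width

A *$k$-scenario subproblem* is

$$
\min_{x\in X_0}\ \Phi\big(x,(f_\omega(x))_{\omega\in S}\big), \tag{SP}
$$

where $|S|\le k$ and $\Phi$ is lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$. A solver returns a global minimizer $x$, together with $f_\omega(x)$ and one element of $\partial f_\omega(x)$ for each $\omega\in S$. At regular points, this element is the multiplier of the constraint that fixes $x$, as in a Benders cut.

A *method of width $k$* learns about the scenarios only through such subproblems. Its other computations are unrestricted.

Fixing $x$ gives the primal subproblem. Minimizing $f_\omega(x)-\pi^Tx$ over a region gives the Lagrangian subproblem. Because $\Phi$ is arbitrary, (SP) also covers branching constraints, previously generated cuts, augmented Lagrangians and nonlinear prices.

### 2.2 The condition number

Fix a global minimizer $x^*$ and a tolerance $\epsilon>0$. With $\min\emptyset=+\infty$, define

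$$
\gamma(t)=\min\{F(x)-F^*:x\in X_0,\ |x-x^*|\ge t\},
$$

$$
\ell_\omega(t)=\operatorname{diam}\bigcup_{x\in\hat X_0\cap\mathbb B(x^*,t)}\partial f_\omega(x),\qquad \ell(t)=\sum_\omega p_\omega\ell_\omega(t).
$$

The condition number compares the average nonlinearity of the scenarios with the growth of the total cost at the same scale:

$$
\kappa_\epsilon=\sup_{t>0}\frac{t\,\ell(2t)}{\max\{\epsilon,\gamma(t/4)\}}.
$$

**Proposition 1.**

(a) Always $\kappa_\epsilon\le 8LR/\epsilon$.

(b) If every $\nabla f_\omega$ is $M$-Lipschitz and $F(x)\ge F^*+\mu|x-x^*|^2$ on $X_0$, then $\kappa_\epsilon\le64M/\mu$ for all $\epsilon$.

(c) If $F(x)\ge F^*+\mu|x-x^*|$ on $X_0$, then $\kappa_\epsilon\le8L/\mu$ for all $\epsilon$.

*Proof.* We have $\ell\le2L$, and $\gamma(t/4)=+\infty$ for $t>4R$. This gives (a). For (b), use $\ell(2t)\le4Mt$ and $\gamma(t/4)\ge\mu t^2/16$. For (c), use $\gamma(t/4)\ge\mu t/4$. ∎

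These conditions allow $F$ to have exponentially many local minima.

## 3 The randomized joint decomposition method

### 3.1 Combining multipliers, groups and domain reduction

Consider a smooth problem on a domain of radius $t$ around $x^*$. To shrink the domain, we must resolve $F$ to an accuracy of order $t^2$, while each $f_\omega$ varies by order $t$. Subtracting a tangent plane from $f_\omega$ leaves a residual of order $t^2$. The average of $k$ random residuals approximates the average of all of them, with relative error of order $\sqrt{d/k}$. A fixed $k$ therefore suffices at every scale.

Kinks obstruct this argument. A small fraction of the scenarios may have a kink in the domain, and hence a residual of order $t$. These scenarios are too rare to average out within a group of fixed size. We therefore split each of them into many copies of small weight.

The method has to discover which scenarios to split. A Lagrangian subproblem reveals large negative residuals. Large positive residuals are learned from the primal subproblems.

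### 3.2 The bounding procedure

Throughout, $K=\max\{k,d\}$. We assume $k\le s$, since otherwise (P) is itself one subproblem.

**Table 1. The bounding procedure**

> **Input:** $\hat x\in X_0$, $t>0$, and a nonempty compact set $D\subset X_0\cap\mathbb B(\hat x,t)$.
>
> **Initialization**
>
> (I.a) Solve the primal subproblems at $\hat x$ to obtain $g_\omega\in\partial f_\omega(\hat x)$. Put
> $$a_\omega(x)=f_\omega(\hat x)+g_\omega^T(x-\hat x),\qquad r_\omega=f_\omega-a_\omega,\qquad a=\sum_\omega p_\omega a_\omega.$$
>
> (I.b) Solve the Lagrangian subproblems $\min_D r_\omega$. Put $b_\omega=\max\{0,-\min_Dr_\omega\}$.
>
> **Rounds** $j=1,\dots,n$, where $n=\lceil\sqrt{K/d}\,\rceil$
>
> (1.a) Let $\bar b=\sum_\omega p_\omega b_\omega$. Make $\nu_\omega=\lceil sp_\omega(1+b_\omega/\bar b)\rceil$ copies of scenario $\omega$, reading $0/0$ as $0$. Add fewer than $k$ dummy copies so that the total number $N$ is a multiple of $k$. A copy $i$ of scenario $\omega=\omega(i)$ has weight $w_i=Np_\omega/\nu_\omega$. Dummies have weight $0$.
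>
> (1.b) Shuffle the copies uniformly and cut the list into groups of size $k$. For each group $S$, solve
> $$\min_{x\in D}\ F_S(x):=a(x)+\frac1k\sum_{i\in S}w_i\,r_{\omega(i)}(x).\tag{GS}$$
> Let $LBD_j$ be the average of the optimal values, and let $x^j$ be the solution for the first group.
>
> (1.c) Solve the primal subproblems at $x^j$. Replace each $b_\omega$ by $\max\{b_\omega,r_\omega(x^j)\}$.
>
> **Output:** the bound $\max_jLBD_j$ and the point $x^j$ with the smallest $F(x^j)$.

The *gap* of a call is the cost of the returned point minus the returned bound. Since the weights are nonnegative, (GS) is an ordinary problem of type (P0) with at most $k$ scenarios. By construction,

$$
N\le4s,\qquad 0\le w_i\le4,\qquad \frac1N\sum_{i:\,\omega(i)=\omega}w_i=p_\omega. \tag{1}
$$

Hence the functions $F_S$ average exactly to $F$, and **$LBD_j\le\min_DF$ for every outcome of the shuffle**.

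The following sampling estimate is a consequence of standard results. It is proved in the Appendix.

**Proposition 2.** Let $D$ lie in a ball of radius $t$ in $\mathbb R^d$. For $i=1,\dots,N$, let $\varphi_i:D\to[-A,A]$ be $\lambda_i$-Lipschitz, and suppose $\frac tN\sum_i\lambda_i\le A$. If $S$ is a uniformly random $k$-element subset of $\{1,\dots,N\}$, then

$$
\mathbb E\sup_{x\in D}\Big|\frac1k\sum_{i\in S}\varphi_i(x)-\frac1N\sum_{i=1}^N\varphi_i(x)\Big|\le C_0A\sqrt{d/K},
$$

where $C_0\ge2$ is an absolute constant.

Put $C_1=4C_0+1$. The next result depends only on the *average* nonlinearity of the scenarios.

**Proposition 3.** Suppose $r_\omega$ is $\lambda_\omega$-Lipschitz on $D\cup\{\hat x\}$, and let $\sigma=t\sum_\omega p_\omega\lambda_\omega$. The expected gap of the bounding procedure is at most $C_1\sigma\sqrt{d/K}$.

*Proof.* Since $r_\omega(\hat x)=0$, we have $|r_\omega|\le t\lambda_\omega$ on $D$. So $0\le\bar b\le\sigma$ throughout. If $\delta_j$ denotes the increase of $\bar b$ in round $j$, then $\sum_j\delta_j\le\sigma$.

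Condition on the history before round $j$. With the current values $b_\omega$, define

$$
h_\omega=\min\{r_\omega,b_\omega\},\qquad\tilde F=a+\sum_\omega p_\omega h_\omega,\qquad\varphi_i=w_ih_{\omega(i)}.
$$

Step (I.b) gives $|h_\omega|\le b_\omega$ on $D$. The choice of $\nu_\omega$ then gives $|\varphi_i|\le(N/s)\bar b\le4\sigma$. The function $\varphi_i$ is $w_i\lambda_{\omega(i)}$-Lipschitz, and by (1) these constants average to $\sigma/t$. Proposition 2 therefore applies with $A=4\sigma$.

Let $S$ be the first group and $W$ its uniform deviation in Proposition 2. Since $r_\omega\ge h_\omega$, we have $F_S\ge\tilde F-W$ on $D$. Moreover,

$$
F(x^j)-\tilde F(x^j)=\sum_\omega p_\omega\max\{0,r_\omega(x^j)-b_\omega\}=\delta_j.
$$

Together these give

$$
F(x^j)\le\min_DF_S+W+\delta_j .
$$

All groups have the same distribution, so $\mathbb E\min_DF_S=\mathbb E\,LBD_j$. Hence

$$
\mathbb E\big[F(x^j)-LBD_j\big]\le4C_0\sigma\sqrt{d/K}+\mathbb E\,\delta_j .
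$$

The gap is at most the average of $F(x^j)-LBD_j$ over the $n$ rounds. Its expectation is thus at most $4C_0\sigma\sqrt{d/K}+\sigma/n$, and $1/n\le\sqrt{d/K}$. ∎

### 3.3 The algorithm and its convergence

**Table 2. Randomized joint decomposition**

> **Initialization.** Choose any $\hat x\in X_0$ and set $t=R$.
>
> **Bounding**
>
> (2.a) Run Table 1 on $D=X_0\cap\mathbb B(\hat x,t)$, obtaining a bound $LBD$ and a point $x'$. Set $UBD=F(x')$.
>
> (2.b) If $UBD\le LBD+\epsilon$, stop and return $x'$ and $LBD$.
>
> **Domain reduction**
>
> (3.a) Let $D'=\{x\in D:|x-x'|\ge t/2\}$. If $D'$ is empty, set $LBD'=+\infty$. Otherwise run Table 1 on $D'$, with the same $\hat x$ and $t$, obtaining a bound $LBD'$.
>
> (3.b) If $LBD'>UBD$, replace $(\hat x,t)$ by $(x',t/2)$. In either case, go to (2.a).

The algorithm keeps a single domain and never returns to an earlier one.

**Proposition 4.** The set $D$ always contains every global minimizer. The algorithm stops in any iteration with $t\le\epsilon/(26L)$.

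*Proof.* Initially $D=X_0$. If $LBD'>UBD$, no global minimizer lies in $D'$, so all of them lie in $\mathbb B(x',t/2)$. This proves the first claim.

On $D$ we have $|r_\omega|\le2Lt$. Hence $|F-a|\le2Lt$, and $|F_S-a|\le8Lt$ by (1). It follows that $UBD\le\min_Da+18Lt$ and $LBD\ge\min_Da-8Lt$. ∎

**Proposition 5.** Let $\kappa\ge\max\{1,\kappa_\epsilon\}$ and $k\ge64C_1^2d\kappa^2$. Conditionally on the past, each iteration stops or halves $t$ with probability at least $1/2$.

*Proof.* Let $\eta=\max\{\epsilon,\gamma(t/4)\}$. If $\eta=+\infty$, every point of $X_0$ is at distance less than $t/4$ from $x^*$. Then $D'$ is empty and the claim holds. Suppose now that $\eta$ is finite.

Proposition 4 gives $D\cup\{\hat x\}\subset\mathbb B(x^*,2t)$. By Lebourg's mean value theorem, $f_\omega(u)-f_\omega(v)=g^T(u-v)$ for a generalized gradient $g$ at some point of the segment $[u,v]$. So $r_\omega$ is $\ell_\omega(2t)$-Lipschitz on $D\cup\{\hat x\}$.

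Proposition 3 thus applies to both calls with $\sigma=t\ell(2t)\le\kappa\eta$, and each has expected gap at most $\eta/8$. By Markov's inequality, with probability at least $1/2$ every call made in the iteration has gap below $\eta/2$. Assume that this happens.

If $\eta=\epsilon$, the algorithm stops. Otherwise $\eta=\gamma(t/4)$ and $F(x')<F^*+\eta/2$, so $|x'-x^*|<t/4$. Every point of $D'$ is then farther than $t/4$ from $x^*$ and has cost at least $F^*+\eta$. If step (3.a) is reached, it gives

$$
LBD'>F^*+\eta/2>UBD,
$$

and $t$ is halved. ∎

Write $\Lambda=\log(2+LR/\epsilon)$.

**Theorem 1.** Under Assumption 1, every output of the algorithm satisfies

$$
LBD\le F^*\le F(x')\le LBD+\epsilon,
$$

for any width and any random choices. If $\kappa\ge\max\{1,\kappa_\epsilon\}$ and $k=\lceil64C_1^2d\kappa^2\rceil\le s$, the expected number of iterations is $O(\Lambda)$. In expectation, the algorithm solves $O(\kappa s\Lambda)$ single-scenario subproblems and $O(\kappa s\Lambda/k)$ subproblems (GS). The implied constants are absolute.

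*Proof.* The bound $LBD$ is valid on $D$, which contains $x^*$ by Proposition 4. This gives the first statement.

By the same proposition, $t$ is halved $O(\Lambda)$ times. By Proposition 5, the expected wait for the next halving or for termination is at most two iterations. An iteration makes at most two calls. Each call solves $(n+2)s$ single-scenario subproblems and at most $4ns/k$ subproblems (GS), where $n=O(\kappa)$. ∎

**Remark 1.** The algorithm does not use $L$, $M$ or $\mu$. Underestimating $\kappa$ can delay or prevent termination, but cannot produce a wrong answer. All subproblems within a step can be solved in parallel.

## 4 Extensions of the method

### 4.1 Piecewise smooth recourse

Recourse costs have kinks where an active set or an optimal integer assignment changes. The next result shows that $\kappa_\epsilon$ stays bounded when the position of the kinks varies with the scenario.

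Let $p_\omega=1/s$ and $f_\omega=f(\cdot,\xi_\omega)$, with $\xi_1,\dots,\xi_s$ independent copies of $\xi$. Assume that every $f(\cdot,\xi)$ is $L$-Lipschitz on $\hat X_0$, and that the following hold for some $x^\circ\in X_0$.

1. The function $F_\infty=\mathbb Ef(\cdot,\xi)$ is finite, and $F_\infty(x)\ge F_\infty(x^\circ)+\mu|x-x^\circ|^2$ on $X_0$.
2. The gradient of $f(\cdot,\xi)$ exists and is $M$-Lipschitz on $\{x\in\hat X_0:|x-x^\circ|<\tau(\xi)\}$, where $\Pr(\tau(\xi)\le t)\le Ht$ for all $t>0$.

**Theorem 2.** Let $0<\delta<1/2$. With probability at least $1-2\delta$,

$$
\kappa_\epsilon\le1088\,\frac{M+LH/\delta}{\mu}\quad\text{for all}\quad\epsilon\ge\epsilon_s:=\frac{L^2\big(d\ln(3s)+\ln(1/\delta)\big)}{\mu s}+\frac{4LR}s .
$$

On this event, the width required by Theorem 1 is independent of $s$ and of $\epsilon\ge\epsilon_s$.

*Proof.* Daniels' theorem [24] states that the empirical distribution function of independent uniform variables on $[0,1]$ stays below $u\mapsto u/\delta$ with probability $1-\delta$. Apply it through the quantile transform. With probability at least $1-\delta$, the fraction of scenarios with $\tau(\xi_\omega)\le t$ is at most $Ht/\delta$ for every $t$.

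Define $\ell^\circ$ like $\ell$, but with centre $x^\circ$. On this event,

$$
\ell^\circ(t)\le2M't\quad\text{for all }t,\qquad M'=M+LH/\delta. \tag{2}
$$

Next let $e=F-F_\infty$, which is $2L$-Lipschitz, and let $\theta^2=2(d\ln(3s)+\ln(1/\delta))/s$. Take an $(R/s)$-net of $X_0$ with at most $(3s)^d$ points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every net point $z$ satisfies

$$
e(z)-e(x^\circ)\ge-L\min\{\theta,2\}\,|z-x^\circ|.
$$

Then $e(x)-e(x^\circ)\ge-L\theta|x-x^\circ|-4LR/s$ on all of $X_0$, and so

$$
F(x)-F^*\ge F(x)-F(x^\circ)\ge\frac\mu2|x-x^\circ|^2-\epsilon_s. \tag{3}
$$

Fix $t$ such that $\eta=\max\{\epsilon,\gamma(t/4)\}$ is finite, and put $u=\sqrt{\eta/\mu}$. By (3), both $x^*$ and a point attaining $\gamma(t/4)$ lie within $2u$ of $x^\circ$. Hence $t\le16u$. By (2),

$$
t\,\ell(2t)\le16u\,\ell^\circ(34u)\le1088M'\eta/\mu.\qquad∎
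$$

**Remark 2.** Let $f(x,\xi)=q^Tx+V(\xi-Tx)$, where $V$ is the finite value function of a mixed-integer linear program with bounded integer variables and complete continuous recourse. Then $V$ is Lipschitz, and it is locally affine outside finitely many hyperplanes. If $\xi$ is a nondegenerate normal vector, condition 2 holds with $M=0$.

### 4.2 Zero duality gap for a fixed partition

With one more order of smoothness, a certificate exists that needs neither weights nor domain reduction. Let $p_\omega=1/s$, and let $\bar f_S$ be the average of $f_\omega$ over $S$. The cluster Lagrangian dual [12] of a partition $\mathcal S$ of the scenarios is

$$
\sup\Big\{\sum_{S\in\mathcal S}\frac{|S|}s\min_{x\in X_0}\big[\bar f_S(x)-\pi_S^Tx\big]\ :\ \sum_{S\in\mathcal S}|S|\pi_S=0\Big\}. \tag{DP}
$$

**Theorem 3.** Suppose that $\|\nabla^2f_\omega\|\le M$ and that $\nabla^2f_\omega$ is $(M/R)$-Lipschitz on $\hat X_0$ for every $\omega$. Suppose also that $F(x)\ge F^*+\mu|x-x^*|^2$ on $X_0$. Then there is a partition into groups of at most $\lceil Cd(M/\mu)^2\rceil$ scenarios for which (DP) attains the value $F^*$. Here $C$ is an absolute constant.

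*Proof.* Define

$$
Q_\omega(x)=\int_0^1(1-\tau)\nabla^2f_\omega\big(x^*+\tau(x-x^*)\big)\,d\tau,\qquad\varphi_\omega(u,v)=u^TQ_\omega(x^*+Rv)\,u,
$$

for $|u|\le1$ and $x^*+Rv\in X_0$. The domain of $\varphi_\omega$ lies in a ball of radius $\sqrt2$ in $\mathbb R^{2d}$. The function is bounded by $M/2$, is $M$-Lipschitz in $u$, and is $(M/6)$-Lipschitz in $v$. So Proposition 2 applies with $A=2M$.

We use the halving argument of discrepancy theory. By Proposition 2, any set of $m\ge2$ scenarios has a subset of size $\lfloor m/2\rfloor$ whose average of $\varphi_\omega$ is uniformly within $2C_0M\sqrt{6d/m}$ of the average over the set. The complement is at least as large, so it satisfies the same bound.

Split repeatedly until all groups have size at most $k=\lceil Cd(M/\mu)^2\rceil$. Each split multiplies the size by at most $2/3$. The errors along a chain of splits therefore sum to $O(M\sqrt{d/k})$, which is at most $\mu$ for large $C$. Thus the averages $Q_S$ over a final group and $Q$ over all scenarios satisfy $\|Q_S-Q\|\le\mu$ on $X_0$.

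Take $\pi_S=\nabla\bar f_S(x^*)-\nabla F(x^*)$, which is feasible in (DP). For $x\in X_0$ and $z=x-x^*$, Taylor's formula gives

$$
\bar f_S(x)-\bar f_S(x^*)-\pi_S^Tz=F(x)-F^*+z^T\big(Q_S(x)-Q(x)\big)z\ge0.
$$

So $x^*$ solves every group subproblem, and the dual objective equals $F^*$. Weak duality completes the proof. ∎

### 4.3 Smaller widths

For smooth problems, width can be traded for more subproblems.

**Proposition 6.** In the setting of Proposition 1(b), let $\kappa\ge\max\{1,64M/\mu\}$ and $K\le d\kappa^2$. Some method of width $k$ certifies an $\epsilon$-optimal solution with at most $\kappa s\Lambda\,(Cd\kappa^2/K)^{d/2}$ subproblems in expectation, where $C$ is absolute.

*Proof.* Put $\theta^2=2C_1\kappa\sqrt{d/K}\ge1$. Replace each call in Table 2 as follows. Cover its domain by $m\le(3\theta)^d$ balls of radius $t/\theta$ centred in the domain. Run Table 1 on each piece $1+\lceil\log_4m\rceil$ times, with that centre and radius, and keep the best bound for the piece. Return the smallest of these bounds and the best point found.

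With $\eta$ as in Proposition 5, each piece has $\sigma\le Mt^2/\theta^2\le\kappa\eta/(4\theta^2)$. Each run therefore has expected gap at most $\eta/8$. By Markov's inequality and a union bound, the modified call has gap below $\eta/2$ with probability at least $3/4$.

The proofs of Propositions 4 and 5 now apply unchanged. The work is multiplied by at most $2(3\theta)^{2d}$, which gives the stated bound. ∎

## 5 Case studies: the limits of decomposition

### 5.1 Case study problems

Let $\mathcal C(d,s,\kappa)$ be the class of instances with the following properties:

- $X_0$ is the unit ball, and $p_\omega=1/s$.
- Each $\nabla f_\omega$ is $(\kappa/64)$-Lipschitz and has norm at most $\kappa$.
- $F(x)\ge F^*+|x-x^*|^2$ on $X_0$.

By Proposition 1(b), these instances have $\kappa_\epsilon\le\kappa$ for all $\epsilon$.

We ask only that a method return a point with $F(x)\le F^*+1$, without any certificate. The solver returns the lexicographically smallest minimizer of (SP). It may even reveal the values and gradients of *all* $s$ scenarios at that point.

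Given $\Delta\in(0,1]$, put $\rho^2=2048/(\Delta\kappa)$ and suppose $\rho\le1/2$. By comparing volumes, the unit ball contains

$$
m=\big\lceil(2\rho)^{-d}\big\rceil\ge\big(\Delta\kappa/2^{13}\big)^{d/2}
$$

points $z_j$ at mutual distance at least $2\rho$. Let $U_j$ be the open ball of radius $\rho$ about $z_j$. These balls are disjoint.

A table of signs $(e_{j\omega})\in\{\pm1\}^{m\times s}$ defines the costs

$$
f_\omega(x)=\frac4\Delta\sum_{j=1}^m e_{j\omega}\,\psi(x-z_j),\qquad\psi(x)=\max\{0,1-|x|^2/\rho^2\}^2.
$$

Let $\bar e_j$ be the mean of row $j$. This row affects values and gradients only inside $U_j$.

**Proposition 7.** Suppose that $\bar e_J\le-\Delta$ and that $\bar e_j\ge\bar e_J+\Delta$ for all $j\ne J$. Then the instance belongs to $\mathcal C(d,s,\kappa)$, and every point with $F(x)\le F^*+1$ lies in $U_J$.

*Proof.* The function $\psi$ is continuously differentiable, and its Hessian has norm at most $8/\rho^2$ away from the sphere $|x|=\rho$. Hence $\nabla f_\omega$ is Lipschitz with constant $32/(\Delta\rho^2)=\kappa/64$, and its norm is at most $\rho\kappa/64$.

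Outside $U_J$ we have $F(x)-F(z_J)\ge4\ge|x-z_J|^2$. Inside $U_J$,

$$
F(x)-F(z_J)\ge4\big(1-\psi(x-z_J)\big)\ge4|x-z_J|^2/\rho^2.
$$

So $x^*=z_J$, and both claims follow. ∎

### 5.2 Case study A: deterministic methods

**Theorem 4.** If a deterministic method of width $k<s$ solves every instance of $\mathcal C(d,s,\kappa)$ with at most $T$ subproblems, then

$$
T+1\ge\Big(\frac{\kappa\,(1-k/s)}{2^{13}}\Big)^{d/2}.
$$

In particular, $T\ge2^d-1$ whenever $k\le(1-2^{15}/\kappa)s$.

*Proof.* Take $\Delta=1-k/s$. We may assume $\rho\le1/2$, since otherwise the bound is trivial. Suppose $T\le m-2$. An adversary starts with all rows undetermined.

Given a subproblem $(S,\Phi)$, the adversary minimizes its objective over both $x\in X_0$ and all completions of the table. It answers with the lexicographically smallest minimizing $x$. If $x\in U_j$ and row $j$ is undetermined, it fixes that row. The entries in $S$ receive the minimizing signs, and all other entries are set to $+1$.

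The answer remains correct for every later completion, because it was optimal over all completions and the data at $x$ are now fixed. Every fixed row has mean at least $1-2k/s=-1+2\Delta$.

After at most $T$ subproblems, two or more rows are still undetermined. Choose one, say $J$, such that the output of the method is not in $U_J$. Fill row $J$ with $-1$ and the other undetermined rows with $+1$. By Proposition 7, the resulting instance is in the class and the output is wrong. Hence $T+1\ge m$. ∎

### 5.3 Case study B: randomized methods

**Theorem 5.** Let $K=\max\{k,d\}$ and $s\ge16K\ln\kappa$. Suppose a randomized method of width $k$ uses at most $T$ subproblems and solves each instance of $\mathcal C(d,s,\kappa)$ with probability at least $2/3$. Then

$$
T+1\ge\Big(\frac{d\kappa^2}{2^{42}K}\Big)^{d/12}.
$$

*Proof.* Put $\beta=\sqrt{d/K}$ and $\Delta=\beta/2$. Again we may assume $\rho\le1/2$. Then

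$$
m\ge\big(d\kappa^2/(2^{28}K)\big)^{d/4},\qquad4m\le\kappa^{d/2}.
$$

Let $P_0$ be the law of a row of independent unbiased signs, and $P_1$ the law of a row of independent signs with mean $-\beta$. Choose $J$ uniformly. Draw row $J$ from $P_1$ and the other rows from $P_0$, all independently.

We run the method on every table, stopping it after $T$ subproblems. Its output counts as one more subproblem, with $S=\emptyset$ and with $\Phi$ finite only at the output point. Say that a run *hits* $U_J$ if some answer lies in $U_J$.

*Step 1: a hit is likely.* By Hoeffding's inequality, $\bar e_J\le-3\beta/4$ and $\bar e_j\ge-\beta/4$ for all $j\ne J$, except with probability at most $m\exp(-s\beta^2/32)\le1/4$. Proposition 7 then applies, so

$$
\Pr(\text{hit})\ge\tfrac34\cdot\tfrac23=\tfrac12. \tag{4}
$$

*Step 2: a hit is a union of events that each depend on $k$ signs.* Fix $J$, the other rows, and the random bits of the method. Consider the run in which every subproblem is answered by its lexicographically smallest minimizer over $X_0\setminus U_J$. This run does not depend on row $J$. Let $(S_q,\Phi_q)$, for $q\le T+1$, be its subproblems.

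Let $E_q$ be the set of values of row $J$ for which the true answer to $(S_q,\Phi_q)$ lies in $U_J$. Membership in $E_q$ depends only on the entries in $S_q$. Outside $E_q$, the true and restricted answers coincide. By induction on $q$, the true run hits $U_J$ exactly when row $J$ belongs to $E=\bigcup_qE_q$.

*Step 3: change of measure.* On at most $k$ entries, the likelihood ratio of $P_1$ to $P_0$ has second moment at most $(1+\beta^2)^k\le\exp(d)$ under $P_0$. The Cauchy–Schwarz inequality gives

$$
P_1(E)\le\sum_qP_1(E_q)\le(T+1)\exp(d/2)\sqrt{P_0(E)}. \tag{5}
$$

The average of $P_0(E)$ over the data fixed in Step 2 is the probability of a hit when *all* rows are unbiased. In that experiment the run is independent of $J$, and it meets at most $T+1$ of the $m$ balls. The average is therefore at most $(T+1)/m$.

Average (5), apply Jensen's inequality, and use (4):

$$
\tfrac12\le(T+1)^{3/2}\exp(d/2)\,m^{-1/2}.
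$$

Thus $(T+1)^3\ge m\exp(-d)/4\ge2^{-14d/4}\,m$, which proves the claim. ∎

### 5.4 Results and discussion

Theorems 1 and 5 place the critical width at $\Theta(d\kappa^2)$. Above it, the number of subproblems does not grow with $d$. A constant factor below it, the number is exponential in $d$, once $\kappa$ exceeds an absolute constant. By Markov's inequality, Theorem 5 also bounds the expected work of an always-correct method, up to a factor of three.

Proposition 6 and Theorem 5 also determine the trade-off well below the threshold. Apart from the factor $\kappa s\Lambda$, the number of subproblems needed is

$$
\big(d\kappa^2/\max\{k,d\}\big)^{\Theta(d)}.
$$

The benefit of randomization is exponential. For example, fix $\kappa=2^{16}$ and $\epsilon=1$, and let $s=d^2\to\infty$. The proposed method has width $O(d)$ and solves $O(d^2)$ subproblems in expectation. Every deterministic method of width at most $s/2$ needs $2^d-1$.

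## 6 Concluding remarks

In the black-box model, a deterministic decomposition method must choose between exponential search and a subproblem with nearly all the scenarios. A randomized method avoids both, with no loss of rigor in its bounds. Subproblems with $\Theta(d\kappa^2)$ scenarios are necessary and sufficient for this.

The results have three main limitations.

1. They count subproblems. Each subproblem is still a nonconvex MINLP, the constants are not optimized, and no computational performance is claimed.
2. The lower bounds use scenario models with exponentially long descriptions. They do not restrict methods that exploit a short algebraic description.
3. Problems with several distant optimal designs generally have only the guarantee of Proposition 1(a). Discontinuous recourse and induced feasibility constraints are covered only after penalization.

Determining the critical width for these last classes is a natural next step.

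## Appendix: Proof of Proposition 2

For $k\le d$, the trivial bound $2A$ suffices. Let $k>d$.

Draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,N\}$. Let $S$ be a uniformly random $k$-element set containing them. By symmetry, $S$ is uniform, and given $S$ each $I_j$ is uniform on $S$. By Jensen's inequality, it is enough to prove the bound for the independent sample.

We use the bracketing maximal inequality [25, Theorem 2.14.2]. For a class of functions bounded by $A$, the expected uniform deviation of the mean of $k$ independent samples is at most

$$
\frac{CA}{\sqrt k}\int_0^1\sqrt{1+\ln N_{[\,]}(uA)}\;du .
$$

Here $C$ is absolute, and $N_{[\,]}(\delta)$ is the least number of order intervals of $L^2$-width at most $\delta$ that cover the class.

Our class consists of the functions $i\mapsto\varphi_i(x)$ for $x\in D$. For $0<u\le1$, take a net of $D$ with radius $\varrho=u^2t/8$ and at most $(17/u^2)^d$ points. To a net point $z$, attach the interval with endpoints $\varphi_i(z)\pm\min\{\lambda_i\varrho,2A\}$. These intervals cover the class. Their squared width is

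$$
\frac4N\sum_i\min\{\lambda_i\varrho,2A\}^2\le\frac{8A\varrho}N\sum_i\lambda_i\le u^2A^2.
$$

Hence $\ln N_{[\,]}(uA)\le d\ln(17/u^2)$, and the integral is $O(\sqrt d)$. ∎
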